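# The space complexity of approximating the maximum frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum frequency $F_\infty$ of a sequence of at most $m$ members of $\{1,\ldots,n\}$ is the number of occurrences of its most common member. Alon, Matias and Szegedy showed that the randomized one-pass space complexity of approximating it lies between $\Omega(n+\lg\lg m)$ and $O(n\lg\lg m)$ bits. We prove that for every fixed non-integer approximation factor $\alpha>1$, and for $m\ge n\lg n$, it is

$$\Theta\big(n\lg^{(2\lfloor\alpha\rfloor)}n+\lg\lg m\big),$$

where $\lg^{(k)}$ is the $k$ times iterated logarithm. Thus the first term is $n\lg\lg n$ for factors between 1 and 2, it is $n\lg\lg\lg\lg n$ for factors between 2 and 3, and so on. The lower bound also holds for integer $\alpha$, so no constant factor is achievable in linear space. The method gives a tight lower bound for estimating the minimum frequency as well.

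## 1 Introduction

Consider a sequence $A$ of at most $m$ *items* from $N=\{1,\ldots,n\}$, in which item $i$ occurs $m_i$ times, and put

$$F_\infty=\max_{1\le i\le n}m_i .$$

An *$\alpha$-approximation algorithm* is a randomized algorithm that knows $n$ and $m$, reads $A$ once, and computes from its final memory a number $Y$. For every $A$ we require that $F_\infty/\alpha\le Y\le F_\infty$ with probability at least $2/3$. Up to rescaling $Y$, a relative error $\lambda$ corresponds to $\alpha=(1+\lambda)/(1-\lambda)$. Let $S_\alpha(n,m)$ be the least worst-case number of memory bits of such an algorithm.

The first lower bound in the paper of Alon, Matias and Szegedy [3] concerns this problem. They reduced set disjointness to it, and remarked that the resulting bounds are $\Omega(n+\lg\lg m)$ and $O(n\lg\lg m)$. The upper bound comes from keeping a Morris counter [10] for each item. Later work treated additive error $\epsilon m$ [4], additive error $\epsilon(\sum m_i^2)^{1/2}$ [6], and sequences with deletions [9]. For the original problem we know of no earlier lower bound that is superlinear in $n$.

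We show that the answer depends on $\alpha$, and that it changes at every integer.

**Theorem 1.1** *For every fixed non-integer $\alpha>1$, all sufficiently large $n$ and all $m\ge n\lg n$,*

$$S_\alpha(n,m)=\Theta\big(n\lg^{(2\lfloor\alpha\rfloor)}n+\lg\lg m\big).$$

*The lower bound holds for integer $\alpha$ too.*

For example, relative error $0.1$ requires $\Theta(n\lg\lg n+\lg\lg m)$ bits. For $1<\alpha<2$ we determine the complexity for all $m\ge2n$. We also show that estimating the *minimum* frequency to within an $\epsilon$ fraction of the length requires $\Omega(\epsilon^{-1}\lg\lg\epsilon^{-1})$ bits. This closes a gap left by Bhattacharyya, Dey and Woodruff [4].

The closest earlier results concern approximate counters. Nelson and Yu [11] determined the space needed by one counter with failure probability $\delta$, which includes a term $\lg\lg(1/\delta)$. Aden-Ali, Han, Nelson and Yu [1] showed that on sufficiently long sequences $n$ counters need $\Omega(n\lg\lg(1/\delta))$ bits, provided that the relative error is $O(1/\lg\lg(1/\delta))$. Taking $\delta=1/n$ suggests the bound $n\lg\lg n$ for $F_\infty$, but does not prove it. Our algorithms output a single number, may be off by a constant factor, and may fail with constant probability. Indeed, the suggested bound is false for every $\alpha>2$.

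Bounds of the form $n\lg^{(r)}n$ are known for $r$-round communication problems, by the work of Sağlam and Tardos [13] on sparse disjointness and exists-equal. Here there is only one pass, and the approximation factor takes the place of the number of rounds.

The reason is roughly the following. A small counter can tell that an item has *probably* occurred more than $T$ times. This is not enough, since among $n$ items some will fool their counters. However, few items do so, and each of those few can be given a much more reliable counter. The new counter starts from zero and needs another $T$ occurrences. Each repetition of this step therefore adds 1 to the approximation factor. Our lower bound shows that this restarting cannot be avoided.

Section 2 presents the algorithm, and Section 3 proves the lower bound. Section 4 treats short sequences and the minimum frequency, and Section 5 lists the cases that remain open. Throughout, $n$ is sufficiently large, and implicit constants may depend on $\alpha$.

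## 2 A space efficient approximation algorithm

**Theorem 2.1** *For every fixed integer $r\ge1$ and fixed $\alpha>r$, there is an $\alpha$-approximation algorithm that uses $O(n\lg^{(2r)}n+\lg\lg m)$ memory bits.*

The case $r=1$ needs only standard sampling. Using a cheap filter to select the items that deserve better counters is also a familiar idea (see, e.g., [8]).

Fix an integer $h\ge4$ such that $\eta=1/h$ satisfies $r(1+4\eta)(1+\eta)\le\alpha$. Define

$$L_r=\lceil6h^2\ln n\rceil,\qquad L_j=\lceil6h^2\ln\ln L_{j+1}\rceil\quad(1\le j<r).$$

Then $L_1\le\cdots\le L_r$ and $L_1=\Theta(\lg^{(2r-1)}n)$.

### 2.1 Testing a given threshold

Let $T\ge L_1$. Let $p_j$ be the smallest of $1,1/2,1/4,\ldots$ with $p_jT\ge L_j$, and let $p_j=1$ if $T<L_j$. Put $\ell_j=\lceil(1+\eta)p_jT\rceil$. Since $L_1\le p_jT<2L_j$, we have

$$\ell_j\le(1+2\eta)p_jT\le3L_j .$$

In the *test for $T$*, every item has a stage, initially 1, and a counter, initially 0. When an item in stage $j$ occurs, its counter increases with probability $p_j$. When the counter reaches $\ell_j$, the item moves to the next stage and the counter is reset. The test *raises an alarm* and stops if some item leaves stage $r$, or if some stage $j\ge2$ contains more than $n/\ln L_j$ items.

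We store the stages of all items, followed by their counters in the order of the items. The counters of stage 1 take $O(n\lg L_1)$ bits, and those of each later stage take $O(n)$ bits. The total is $O(n\lg^{(2r)}n)$.

**Lemma 2.2** *The following hold as $n\to\infty$, uniformly in $T$ and in the input.*

*(i) If $F_\infty\le T$, the probability of an alarm is $o(1)$.*

*(ii) Let $\Delta$ be the maximum frequency in the part of the input read by the test. Then $\mathrm E\Delta\le2rT$ and $\mathrm{Prob}[\Delta>r(1+3\eta)T]=o(1)$.*

**Proof.** (i) An item with at most $T$ occurrences cannot leave stage $j$ if $p_j=1$. Otherwise, by the Chernoff bound, it does so with probability at most $e^{-\eta^2L_j/3}$. This is at most $n^{-2}$ for $j=r$, and at most $(\ln L_{j+1})^{-2}$ for $j<r$. By Markov's Inequality, the probability of an alarm is at most $1/n+\sum_{j\ge2}1/\ln L_j$.

(ii) Let $\Gamma$ be the number of occurrences that one item needs to leave stage $r$. It is a sum of independent geometric variables, and

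$$\mathrm E\Gamma=\sum_j\ell_j/p_j\le r(1+2\eta)T,\qquad \mathrm{Var}\,\Gamma\le\sum_j\ell_j/p_j^2\le2rT^2/L_1 .$$

If $\Delta>k$, then the first item to occur $k$ times has not left stage $r$ after these $k$ occurrences. That item depends only on the input, so $\mathrm{Prob}[\Delta>k]\le\mathrm{Prob}[\Gamma>k]$. Both assertions follow, the second by Chebyshev's Inequality. □

### 2.2 Finding the threshold

**Proof of Theorem 2.1.** For $k\ge0$ put $T_k=L_1(1+\eta(k\bmod h))2^{\lfloor k/h\rfloor}$, so that $T_k<T_{k+1}\le(1+\eta)T_k$. Fix a multiple $w$ of $h$ for which $T_k\le\eta T_{k+w}/100$.

The *level* is the largest $k$ whose test, the test for $T_k$, has raised an alarm. Initially it is $-1$. At level $k$ the algorithm runs the tests $k+1,\ldots,k+w$. Each test starts, with fresh coins, when its index first enters this window. The algorithm also keeps exact counters truncated at $3rL_1$. If $F_\infty<3rL_1$ it outputs $F_\infty$. Otherwise it outputs the threshold of the final level, or 0 if that level is $-1$.

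We may freeze the level once its threshold exceeds $m$. The level and the exponents of the $p_j$ then take $O(\lg\lg m+\lg n)$ bits, which also suffice for tossing the biased coins. As $w$ is constant, the space is as claimed.

Suppose that $F_\infty\ge3rL_1$, and let $k_0$ be least with $T_{k_0}\ge F_\infty$. The level can first become at least $k_0$ only through an alarm of one of the tests $k_0,\ldots,k_0+w-1$. Conditioned on its starting time, each of these reads a fixed suffix of $A$. By Lemma 2.2(i), the output is at most $F_\infty$ with probability $1-o(1)$.

For the other direction, let $\Phi_k$ be the maximum frequency in the prefix read until the level is at least $k$, or in all of $A$ if this never happens. Put $\Phi_k=0$ for $k<0$. Let $\Delta_k$ be the variable of Lemma 2.2(ii) for test $k$, taken to be 0 if that test never starts. Then $\Phi_k\le\Phi_{k-w}+\Delta_k$, and summing a geometric series gives $\mathrm E\Phi_k\le4rT_k$.

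Now let $k\ge0$ be largest with $r(1+4\eta)T_k<F_\infty$. By Markov's Inequality, $\Phi_{k-w}\le r\eta T_k$ with probability at least $0.96$. Also, $\Delta_k\le r(1+3\eta)T_k$ with probability $1-o(1)$. When both hold, $\Phi_k<F_\infty$, so the level becomes at least $k$. The output is then at least $T_k\ge F_\infty/\alpha$. □

## 3 Lower bounds

This section proves the following theorem, which together with Theorem 2.1 gives Theorem 1.1.

**Theorem 3.1** *For every fixed integer $r\ge1$, fixed $1\le\alpha<r+1$ and all $m\ge n\lg n$, any $\alpha$-approximation algorithm uses $\Omega(n\lg^{(2r)}n+\lg\lg m)$ memory bits.*

An *$S$-bit program* reads one vector in each of a fixed number of rounds. It has a fixed initial state and at most $2^S$ states after each round. Its next state is an arbitrary deterministic function of the round number, the current state and the vector read.

Fix $0<\eta\le1/100$. We first construct a pattern of occurrences in which an item usually occurs in almost every round, although a small program cannot rule out that it hardly occurred at all. We then use this pattern $r$ times, to hide $r$ batches of occurrences of one item.

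### 3.1 Patterns whose weight cannot be certified

Let $R=3^D$, and view the rounds $1,\ldots,R$ as the leaves of a complete ternary tree. Each node $J$ is an interval, and its children $J^1,J^2,J^3$ are its first, middle and last thirds. Give each internal node an independent uniform sign $\xi_J\in\{-1,1\}$. The *offset* $y_J$ of a node is the sum of the signs of the nodes whose middle third contains $J$. Define $X\in\{0,1\}^R$ by

$$X(t)=1\iff y_t>-\sqrt D/\eta .$$

Let $\mu_D$ be the distribution of $X$, and write $|X|=\sum_tX(t)$. Since $\mathrm Ey_t^2\le D$, each bit is 0 with probability at most $\eta^2$. Hence

$$\mathrm{Prob}\big[|X|<(1-\eta)R\big]\le\eta.\tag{1}$$

**Lemma 3.2** *There is a constant $C=C(\eta)\ge1$ with the following property. Let $D\ge C(1+S/k)$, and let $X_1,\ldots,X_k$ be independent with distribution $\mu_D$. Let $M$ be the final state of an $S$-bit program that reads $(X_1(t),\ldots,X_k(t))$ in round $t$. Then, with probability at least $1-\eta$ over $M$ and an independent uniform index $i$,*

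$$\mathrm{Prob}\big[|X_i|\le\eta R\ \big|\ M\big]\ge e^{-CR}.$$

The three thirds of a node have different roles. Its sign acts on the middle third. To know that sign at the end of the node, the program must remember it throughout the last third. The first third provides a baseline that is independent of the sign.

Three ingredients of the proof have precedents. The quantity $V$ below is a smoothed version of the least count consistent with a state, used for deterministic counters in [2], [14]. Charging different scales to the same memory by the chain rule follows [5], [1]. Predicting the density of an interval from its initial part is the idea behind selective prediction [7], [12].

**Proof.** Now $\xi_J$ and $y_J$ are vectors, with one coordinate for each item. Let $M_J^-$ and $M_J^+$ be the states just before and just after $J$, and call $\sigma_J=(y_J,M_J^-,M_J^+)$ the *context* of $J$.

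*Step 1: certified weights.* For a constant $\beta\ge1$, chosen later, define

$$V_i(J)=-\frac1\beta\ln\mathrm E\Big[\exp\Big(-\beta\sum_{t\in J}X_i(t)\Big)\ \Big|\ \sigma_J\Big].$$

Then $0\le V_i(J)\le|J|$, and $V_i(t)=X_i(t)$ for a leaf $t$.

The pair $(y_J,M_J^-)$ is independent of the signs of the nodes contained in $J$. Given $\sigma_J$, these signs are therefore uniform over the assignments that, with offset $y_J$, take the program from $M_J^-$ to $M_J^+$.

Fixing the contexts of all three children of $J$ fixes $\sigma_J$ and $\xi_J$, and imposes one such constraint separately inside each child. The signs inside the three children are then independent, and those of each child are distributed as they are given its own context. Consequently

$$e^{-\beta V_i(J)}=\mathrm E\big[e^{-\beta(V_i(J^1)+V_i(J^2)+V_i(J^3))}\ \big|\ \sigma_J\big].$$

Thus $G=V_i(J)-\sum_aV_i(J^a)$ satisfies $\mathrm Ee^{\beta G}=1$. Writing $x^+=\max(x,0)$ and using $x^+\le e^x$, we obtain

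$$\mathrm E\Big(V_i(J)-\sum_aV_i(J^a)\Big)^+\le1/\beta.\tag{2}$$

*Step 2: most signs are forgotten.* For an internal node $J$, let $P_J$ consist of the sign vectors of all nodes except $J$ and the nodes contained in $J^2\cup J^3$. Then $P_J$ is independent of $\xi_J$ and determines $\sigma_{J^1}$. The pair $(P_J,M_J^+)$ determines $\sigma_J$. Put

$$b_i(J)=\mathrm E[\xi_{J,i}\mid P_J,M_J^+].$$

Let $I(\cdot\,;\cdot)$ denote mutual information in nats. Pinsker's Inequality and the independence of the coordinates of $\xi_J$ give

$$\sum_i\mathrm E\,b_i(J)^2\le2I(\xi_J;P_J,M_J^+).$$

Fix a round $t$, and let $M_t$ be the state after it. Let $H_1\supset\cdots\supset H_l$ be the nodes whose last third contains $t$, and let $\Xi$ consist of the signs of all other nodes. No $\xi_{H_a}$ affects a round after $t$, so $M_{H_a}^+$ is a function of $M_t$ and $\Xi$. Also, $P_{H_a}$ is a function of $\Xi,\xi_{H_1},\ldots,\xi_{H_{a-1}}$, and these are independent of $\xi_{H_a}$. By data processing and the chain rule,

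$$\sum_aI(\xi_{H_a};P_{H_a},M_{H_a}^+)\le\sum_aI(\xi_{H_a};M_t\mid\Xi,\xi_{H_1},\ldots,\xi_{H_{a-1}})\le S\ln2 .$$

A uniform $t$ lies in $J^3$ with probability $|J|/(3R)$. Averaging over $t$ yields

$$\frac1k\sum_i\sum_J\frac{|J|}R\,\mathrm E\,b_i(J)^2\le\frac{5S}k.\tag{3}$$

*Step 3: a random path.* Independently of the signs, choose a uniform index $i$ and a uniform path $J_0\supset\cdots\supset J_D$ from the root to a leaf. Write

$$v_j=\frac{V_i(J_j)}{|J_j|},\qquad w_j=\frac{V_i(J_j^1)}{|J_j^1|},\qquad \xi_j=\xi_{J_j,i},\qquad b_j=b_i(J_j).$$

Let $\bar v_j$ be the average of $v_{j+1}$ over the three choices of $J_{j+1}$, and put $e_j=(v_j-\bar v_j)^+$. All sums over $j$ below range over $0\le j<D$. By (2) and (3),

$$\sum_j\mathrm Ee_j\le\frac1{2\beta},\qquad\sum_j\mathrm Eb_j^2\le\frac{5S}k.\tag{4}$$

Since $0\le v_j\le1$,

$$\mathrm E(v_{j+1}-v_j)^2=\mathrm Ev_{j+1}^2-\mathrm Ev_j^2+2\mathrm E[v_j(v_j-\bar v_j)]\le\mathrm Ev_{j+1}^2-\mathrm Ev_j^2+2\mathrm Ee_j .$$

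The right-hand sides sum to at most 2. The path enters the first child with probability $1/3$, and so

$$\sum_j\mathrm E(v_j-w_j)^2\le6.\tag{5}$$

*Step 4: weighting the paths.* We give weight only to paths whose signs have a very negative sum. Such paths usually end at a zero bit. For a constant $\kappa$, chosen later, let $f(z)=\min(1,(-z-\kappa)^+)$, and put

$$u_j=\mathrm E\Big[f\Big(\frac{\xi_0+\cdots+\xi_{D-1}}{\sqrt D}\Big)\ \Big|\ \xi_0,\ldots,\xi_{j-1}\Big].$$

Then $0\le u_j\le1$. As $f$ is 1-Lipschitz, $u_{j+1}=u_j+g_j\xi_j$, where $g_j$ is a function of $\xi_0,\ldots,\xi_{j-1}$ and $|g_j|\le D^{-1/2}$. The variable $u_{j+1}$ does not depend on which child of $J_j$ is chosen. Therefore

$$\mathrm E[u_{j+1}v_{j+1}]=\mathrm E[u_{j+1}\bar v_j]\ge\mathrm E[u_jv_j]+\mathrm E[g_j\xi_jv_j]-\mathrm Ee_j .$$

Given $i$ and $J_j=J$, both $g_j$ and $w_j$ are functions of $P_J$, while $v_j$ is a function of $(P_J,M_J^+)$. Hence

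$$\mathrm E[g_j\xi_jv_j]=\mathrm E[g_j\xi_j(v_j-w_j)]=\mathrm E[g_jb_j(v_j-w_j)].$$

Summing over $j$, and applying Cauchy–Schwarz with (4) and (5), we get

$$u_0\,\mathrm Ev_0\le\mathrm E[u_Dv_D]+\frac1{2\beta}+\sqrt{\frac{30S}{kD}}.\tag{6}$$

Each sign on the path contributes to the offset of the leaf with probability $1/3$, independently of the others. Consider the sum of all these signs and the offset of item $i$ at the leaf, both divided by $\sqrt D$. By the central limit theorem, this pair converges in distribution to $(Z,(Z+\sqrt2Z')/3)$, where $Z,Z'$ are independent standard normal variables.

Recall that $v_D$ is the bit of $X_i$ at the leaf. Thus $u_0$ and $\mathrm E[u_Dv_D]$ do not depend on the program. As $D\to\infty$ we have $u_0\to\varphi=\mathrm Ef(Z)>0$ and, since $f$ vanishes on $[-\kappa,\infty)$,

$$\lim\mathrm E[u_Dv_D]\le\varphi\cdot\mathrm{Prob}\big[\sqrt2Z'>\kappa-3/\eta\big].$$

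Choose $\kappa$ so that the last probability is at most $\eta^2/16$. Next choose $\beta$ with $1/(2\beta)\le\varphi\eta^2/16$. Finally choose $C\ge\beta$ so that $\sqrt{30/C}\le\varphi\eta^2/16$, and so that every $D\ge C$ satisfies

$$u_0\ge\varphi/2,\qquad\mathrm E[u_Dv_D]\le\varphi\eta^2/8,\qquad\beta\eta R\ge2 .$$

Then (6) gives $\mathrm Ev_0\le\eta^2/2$, so $v_0\le\eta/2$ with probability at least $1-\eta$. Conditioning on the context of the root is the same as conditioning on $M$. When $v_0\le\eta/2$, we therefore have

$$\mathrm{Prob}\big[|X_i|\le\eta R\mid M\big]\ge\mathrm E\big[e^{-\beta|X_i|}\mid M\big]-e^{-\beta\eta R}\ge e^{-\beta\eta R/2}-e^{-\beta\eta R}\ge e^{-CR}.\qquad\Box$$

### 3.2 Hiding a frequent item

Given $n$ and $S$, put $n_1=n$, and for $1\le j\le r$ define

$$D_j=\lceil C(1+4S/n_j)\rceil,\quad R_j=3^{D_j},\quad K_j=e^{CR_j},\quad n_{j+1}=\lfloor\eta^6n_j/K_j\rfloor.\tag{7}$$

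Assume in this subsection that $n_2,\ldots,n_{r+1}$ are positive. Then $n_j\ge\eta^{-6}$ for $j\le r$. Let $\nu_j$ be $\mu_{D_j}$ conditioned on $|X|\le\eta R_j$, an event of positive probability by Lemma 3.2.

Consider the following game with $r$ phases. Initially all items are *live*. In phase $j$, each live item independently does one of two things, each with probability $1/2$.

- It is *heavy*. It draws a pattern from $\mu_{D_j}$ and dies at the end of the phase.
- It is *light*. It draws a pattern from $\nu_j$ and stays live with probability $\eta^3$.

Items that died earlier have the zero pattern. The program reads the patterns in $R_j$ rounds, as in Lemma 3.2, and sees nothing else. After phase $r$ there is a *closing round*, in which it reads the indicator vector of the live items. It then accepts or rejects.

This is the *null* version of the game. In the version *planted at $i$*, item $i$ draws from $\mu_{D_j}$ in every phase $j$ and never dies. The other items behave as before. The *advantage* of a program is its acceptance probability in the version planted at a uniform item, minus that in the null version.

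Let $\delta_j\ge0$ be the largest advantage of an $S$-bit program when the game starts at phase $j$ with $n_j$ items. The two versions agree if only the closing round is played, so $\delta_{r+1}=0$.

**Proposition 3.3** *For $1\le j\le r$ we have $\delta_j\le\delta_{j+1}+9\eta$. In particular, $\delta_1\le9r\eta$.*

Fix a program for the game starting at phase $j$. Write $k=n_j$, $K=K_j$ and $\gamma=1/(\eta^2k)$.

We analyze phase $j$ through an auxiliary experiment, in which heavy items occasionally survive. Each item is independently light with probability $1/2$, heavy and *marked* with probability $\gamma$, and heavy and unmarked otherwise. Call this its *type*. Patterns are drawn as before. Let $Q$ be the set of light or marked items. The set $B$ of survivors contains each member of $Q$ independently with probability $\eta^3$.

Let $M$ be the state at the end of the phase, and put

$$W=(M,Q),\qquad q_i=\mathrm{Prob}[i\text{ is marked}\mid W].$$

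Call $i$ *exposed* if $q_i>K\gamma/\eta$.

**Lemma 3.4** $\displaystyle\frac1k\sum_i\mathrm{Prob}[i\text{ is exposed}\mid i\text{ is marked}]\le4\eta$.

**Proof.** Let $\Theta_i$ consist of $M$, the types of the items other than $i$, and the patterns of the light items other than $i$. Let $P_i^+$ and $P_i^-$ be its distributions given that $i$ is marked and that $i$ is light, respectively. In both cases $i\in Q$, so $W$ is the same function of $\Theta_i$. Thus in both cases $i$ is exposed exactly when $\Theta_i$ lies in a certain set $\Omega_i$.

Changing $i$ from marked to light conditions its pattern on $|X_i|\le\eta R_j$. By Bayes' rule,

$$P_i^-(\theta)\ge P_i^+(\theta)\cdot\mathrm{Prob}\big[|X_i|\le\eta R_j\ \big|\ \Theta_i=\theta,\ i\text{ is marked}\big].$$

Call $(i,\theta)$ *bad* if the last factor is less than $1/K$.

Choose $i$ uniformly and condition on its being marked. By Chebyshev's Inequality, there are at least $k/4$ heavy items except with probability $4/k\le\eta$. Fix such a set of heavy items, together with the patterns of the light items. Then $i$ is uniform among the heavy items. Their patterns are independent samples of $\mu_{D_j}$, and are independent of $i$ and of the marks. Building the light patterns into the program, we may apply Lemma 3.2. It follows that $(i,\Theta_i)$ is bad with total probability at most $2\eta$. Therefore

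$$\frac1k\sum_iP_i^+(\Omega_i)\le2\eta+\frac Kk\sum_iP_i^-(\Omega_i).$$

Since $\mathrm Eq_i=\gamma$, item $i$ is exposed with probability at most $\eta/K$. It is light with probability $1/2$, so $P_i^-(\Omega_i)\le2\eta/K$. □

**Proof of Proposition 3.3.** Let $a=a(M,B)$ be the acceptance probability when the rest of the null game is played from state $M$ with live set $B$. For $i\in B$, define $a_i=a_i(M,B)$ in the same way for the game planted at $i$.

Let $E_i$ be the event that $i$ is marked and belongs to $B$. Its probability is $\gamma\eta^3=\eta/k$. Removing the marked items from $B$ gives phase $j$ of the null version. Conditioning on $E_i$ and removing the other marked items gives phase $j$ of the version planted at $i$. In each case the removal changes $B$ with probability at most $\eta$. So the advantage is at most

$$2\eta+\frac1k\sum_i\mathrm E[a_i\mid E_i]-\mathrm Ea.\tag{8}$$

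Given $W$, the set $B$ is independent of the marks. Hence $\mathrm{Prob}[E_i\mid W,B]=q_i$ for $i\in B$. Put $\pi_i=q_i/\eta$ if $i\in B$ and $i$ is not exposed, and $\pi_i=0$ otherwise. By Lemma 3.4,

$$\frac1k\sum_i\mathrm E[a_i\mid E_i]=\frac1\eta\,\mathrm E\sum_{i\in B}q_ia_i\le4\eta+\mathrm E\sum_{i\in B}\pi_ia_i.\tag{9}$$

By (7), the weights are small:

$$\pi_i\le\frac{K\gamma}{\eta^2}=\frac K{\eta^4k}\le\frac{\eta^2}{n_{j+1}}.\tag{10}$$

We next show that their sum $\Pi=\sum_i\pi_i$ seldom exceeds 1 by much. The number $H$ of marked items has mean $\eta^{-2}$ and variance at most $\eta^{-2}$, and

$$\mathrm E[\Pi\mid W]\le\eta^2\sum_iq_i=\eta^2\,\mathrm E[H\mid W].$$

Thus $\mathrm E\Pi\le1$ and $\mathrm E(\mathrm E[\Pi\mid W]-1)^+\le\eta$. Given $W$, the $\pi_i$ are independent and lie in $[0,\eta^2]$, so $\mathrm{Var}(\Pi\mid W)\le\eta^2\mathrm E[\Pi\mid W]$. Together these give

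$$\mathrm E(\Pi-1)^+\le2\eta.\tag{11}$$

Finally, for every $M$ and $B$, fewer than $n_{j+1}$ items $i\in B$ satisfy $a_i>a+\delta_{j+1}$. Suppose instead that there is a set $U$ of $n_{j+1}$ such items. The future behavior of $B\setminus U$ is independent of that of $U$, and its distribution is unaffected by planting in $U$. By averaging, we can fix this behavior so that the program, started from $M$, has advantage greater than $\delta_{j+1}$ on $U$. This contradicts the definition of $\delta_{j+1}$.

By (10), these exceptional items have total weight at most $\eta^2$. Hence

$$\sum_{i\in B}\pi_ia_i\le\Pi(a+\delta_{j+1})+\eta^2\le a+(\Pi-1)^++\Pi\delta_{j+1}+\eta^2 .$$

Taking expectations and using (8), (9) and (11), we find that the advantage is at most $\delta_{j+1}+8\eta+\eta^2$. □

### 3.3 The space complexity of approximating $F_\infty$

**Proof of Theorem 3.1.** Choose $\eta\le1/100$ with $10r\eta<1/3$ and $\alpha(1+r\eta)<r+1-r\eta$. Put $c=1/(20C)$. Suppose that an $\alpha$-approximation algorithm uses at most $S=cn\lg^{(2r)}n$ bits.

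We first check the parameters (7). Put $s_j=c\lg^{(2r+2-2j)}n$ for $1\le j\le r+1$, so that $s_{r+1}=cn\le S$. We claim that $n_j\ge S/s_j$. This holds for $j=1$. If it holds for some $j\le r$, write $s_j=c\ell$. Then $D_j\le C+1+\ell/5$. Since $\ell\to\infty$ with $n$, we get $R_j\le2^{\ell/2}$ and

$$2\eta^{-6}K_js_j\le2\eta^{-6}e^{C2^{\ell/2}}c\ell\le c\,2^{2^\ell}=s_{j+1}.$$

Thus $n_{j+1}\ge\lfloor2S/s_{j+1}\rfloor\ge S/s_{j+1}$, proving the claim. In particular, all the $n_j$ are positive. The $R_j$ are nondecreasing powers of 3, so each of them divides $T=R_r\le\sqrt{\lg n}$.

Turn a play of the game into a sequence as follows. In each round of phase $j$, list $T/R_j$ copies of every item whose bit is 1. In the closing round, list $T$ copies of every live item. The length is at most $(r+1)nT\le m$.

In the null version, an item receives at most $\eta T$ copies in each phase in which it is light. Apart from these it receives at most $T$ copies, either in its only heavy phase or in the closing round. So $F_\infty\le(1+r\eta)T$ always. In the planted version, (1) shows that $F_\infty\ge(r+1-r\eta)T$ with probability at least $1-r\eta$.

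Accept if the output of the algorithm exceeds $(1+r\eta)T$. The acceptance probability is at most $1/3$ in the null version and at least $2/3-r\eta$ in the planted version. Give each round its own supply of random bits, and fix these by averaging. The result is an $S$-bit program with advantage at least $1/3-r\eta>9r\eta$, contradicting Proposition 3.3.

The term $\lg\lg m$ was observed in [3]. Consider the sequences consisting of $(r+1)^a\le m$ copies of one item, for $a=0,1,\ldots$. There are $\Omega(\lg m)$ of them, and their ranges of correct answers are disjoint. Their success probabilities therefore sum to at most the number of final memory states. □

**Remark.** The same proof applies to any fixed success probability greater than $1/2$. It also applies to algorithms with free access to an arbitrarily long random string.

## 4 Tight bounds for short sequences and for the minimum frequency

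The game with a single phase gives two further results. The first shows that for $2n\le m\le n\lg n$, approximating $F_\infty$ within a fixed factor below 2 is asymptotically as expensive as storing all the frequencies.

**Proposition 4.1** *For fixed $1<\alpha<2$ and all $m\ge2n$,*

$$S_\alpha(n,m)=\Theta\big(n\lg\min\{m/n,\lg n\}+\lg\lg m\big).$$

**Proof.** By Theorem 1.1 we may assume that $m<n\lg n$. Self-delimiting exact counters use $O(\sum_i\lg(2+m_i))=O(n\lg(m/n))$ bits.

If $m/n$ is below a suitable constant, the lower bound is the $\Omega(n)$ bound of [3], whose reduction distinguishes $F_\infty=1$ from $F_\infty=2$ on sequences of length at most $2n$. Otherwise repeat the proof of Theorem 3.1 with $r=1$, $\ell=\lg(m/n)$ and $S=cn\ell$. As there, $T=R_1\le2^{\ell/2}\le\sqrt{\lg n}$, so $n_2\ge1$. The sequences have length at most $2nT\le m$. □

For the minimum frequency, Bhattacharyya, Dey and Woodruff [4] proved the bounds $O(\epsilon^{-1}\lg\lg\epsilon^{-1}+\lg\lg m)$ and $\Omega(\epsilon^{-1}+\lg\lg m)$. Their upper bound is the correct one.

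**Proposition 4.2** *Let $\epsilon$ be sufficiently small and let $n=\lfloor1/(5\epsilon)\rfloor$. Suppose that a one-pass algorithm, given any sequence $A$ of at most $n\lg n$ members of $N$, estimates $\min_im_i$ within additive error $\epsilon|A|$ with probability at least $2/3$. Then it uses $\Omega(\epsilon^{-1}\lg\lg\epsilon^{-1})$ bits. The same holds if it instead names an item whose frequency is within $\epsilon|A|$ of the minimum.*

**Proof.** Suppose that it uses at most $S=cn\lg\lg n$ bits. Take the game with $r=1$, $\eta=1/100$ and $T=R_1$, and complement the encoding. In each round of the phase, list the items whose bit is 0. In the closing round, list $T$ copies of each dead item. Then $|A|\le2nT$, so $\epsilon|A|\le0.4T$.

Every unplanted item occurs at least $0.99T$ times. By (1), a planted item occurs at most $0.01T$ times with probability at least $0.99$. Accepting when the estimate is below $T/2$ gives advantage at least $1/3-\eta$, contradicting Proposition 3.3.

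An algorithm that names an item must name the planted one with probability at least $2/3-\eta$. Fix its coins so that this remains true, and let $a_i(M,B)$ indicate that it names $i$. Then $\sum_ia_i\le1$. The coupling used for (8), together with (9) and (10), bounds the probability of naming the planted item by $5\eta+\eta^2$, a contradiction. □

## 5 Concluding remarks

The linear lower bound of [3] for $F_\infty$ is not tight for any constant approximation factor, once $m\ge n\lg n$. For non-integer factors, Theorem 1.1 determines how far it can be raised. Three cases remain open.

For an integer $\alpha\ge2$, our results place the first term of the complexity between $n\lg^{(2\alpha)}n$ and $n\lg^{(2\alpha-2)}n$. It would be interesting to know whether the missing odd iterates occur there, beginning with $n\lg\lg\lg n$ at $\alpha=2$.

For $\alpha\ge2$ we have not determined the complexity when $m<n\lg n$.

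Finally, the linear bound of [3] holds for any constant number of passes, whereas Lemma 3.2 uses the fact that the input is read once. We do not know whether a constant number of passes can achieve a constant factor in linear space.
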